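# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR A GAMMA MIXTURE ESTIMATOR OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

Key words and phrases: gamma mixtures, kernel-type estimator, moment-type estimator, Chebyshev's inequality, asymptotic normality.

## ABSTRACT

Carriere (1993) used mixtures of gamma distributions to estimate a continuous distribution function on the positive reals. We deduce his central limit theorem for the kernel-type estimator from Chebyshev's inequality and the de Moivre–Laplace theorem. When the estimator is centered at its mean, the proof covers every nonrandom smoothing parameter $\alpha\to\infty$. When it is centered at a Lipschitz distribution function, the proof covers every $\alpha$, random or not, with $\alpha/n\to\infty$ in probability. This corrects the printed growth condition, and it is weaker than the condition used in the original proof. We also give self-contained proofs of the consistency theorems for the kernel-type estimator and, when the distribution is determined by its moments, for the moment-type estimator.

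## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent random variables with a common continuous distribution function $F$, where $F(0)=0$. Let $\hat F$ be the empirical distribution function of $X_1,\ldots,X_n$. Carriere (1993) studied two estimators of the form

$$\tilde F(x)=\sum_{j=1}^{\rho}\pi_j\,G(x/\beta_j), \tag{1.1}$$

where

$$G(t)=\int_0^t y^{\alpha-1}e^{-y}\big/\Gamma(\alpha)\,dy. \tag{1.2}$$

We write $m_k$, $\hat m_k$ and $\tilde m_k$ for the $k$th moments of $F$, $\hat F$ and $\tilde F$.

We take his central limit theorem (his Theorem 4) as the main result, and in section 2 we give a simpler proof of it. The whole argument consists of Lemma 1 and the proof of Theorem 3. The same lemma gives his consistency theorem and order results for the kernel-type estimator. In section 3 we prove his remaining theorem, on the moment-type estimator, without appealing to the theory of moment matrices.

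Two points in the statement of the central limit theorem need care. First, its part b) is printed with the condition $\alpha=O(n^{1+\delta})$, but its proof uses $1/\alpha=O(n^{-1-\delta})$. Second, the proof of its part a) treats $\alpha$ as nonrandom. In section 4 we show that b) is false as printed and that a) is false for general random $\alpha$. We also show there that a) does hold, when $m_{16}<\infty$, for the data-based $\alpha$ that Carriere recommended.

## 2. THE KERNEL–TYPE ESTIMATOR

The kernel-type estimator with smoothing parameter $\alpha>0$ is

$$\tilde F(x)=n^{-1}\sum_{i=1}^n G(\alpha x/X_i). \tag{2.1}$$

Carriere (1993) proved asymptotic normality by finding the limit of the variance, expanding a cumulant generating function, and bounding the bias with negative moments of the gamma distribution. Lafaye de Micheaux and Ouimet (2021) proved asymptotic normality for five other asymmetric kernels when $F$ has two bounded continuous derivatives. Hanebeck and Klar (2021) and Gharbi, Jedidi, Khardani and Ouimet (2025) treated related estimators with the central limit theorem for double arrays. That is the shortest earlier method known to us, and it too needs a variance limit and a separate bias estimate. Mason and Swanepoel (2013) used empirical process theory to obtain a central limit theorem that is uniform in the bandwidth.

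We will use one bound on $\tilde F-\hat F$ in place of the variance calculation, the double array theorem and the bias estimate. The bound is monotone in $\alpha$, so a random $\alpha$ in part b) costs no extra work. The ingredients are familiar. Yukich (1992) and van der Vaart (1994) compared smoothed empirical processes with the unsmoothed one, and our use of Chebyshev's inequality is that of Bernstein's proof of the Weierstrass theorem; see Feller (1971), section VII.1.

Fix $x>0$ and write

$$D_i=G(\alpha x/X_i)-I(X_i\le x),\qquad \Delta=\tilde F(x)-\hat F(x)=n^{-1}\sum_{i=1}^n D_i. \tag{2.2}$$

For $a,t>0$ define

$$h_a(t)=\min\Big\{1,\frac{t^2}{a(t-x)^2}\Big\},\qquad H_a=n^{-1}\sum_{i=1}^n h_a(X_i),\qquad \epsilon(a)=E\,h_a(X_1), \tag{2.3}$$

with $h_a(x)=1$. We call $F$ Lipschitz if there is a constant $B$ with $|F(s)-F(t)|\le B|s-t|$ for all $s,t$.

**Lemma 1.** a) Whenever $\alpha\ge a$, we have $|D_i|\le h_a(X_i)$ and hence $|\Delta|\le H_a$.

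b) $\epsilon(a)\to0$ as $a\to\infty$.

c) If $F$ is Lipschitz, then $\epsilon(a)\le 2/a+4Bx(2/a)^{1/2}$.

*Proof:* a) Fix the values of $\alpha$ and $t=X_i$. Then $G(\alpha x/t)=P(W\le x/t)$, where $W$ is a gamma variable with mean 1 and variance $1/\alpha$. So $|D_i|$ equals $P(W>x/t)$ if $x/t\ge1$ and $P(W\le x/t)$ if $x/t<1$. In either case Chebyshev's inequality gives

$$|D_i|\le P\big(|W-1|\ge|x/t-1|\big)\le h_\alpha(t)\le h_a(t).$$

b) For $t\ne x$ we have $h_a(t)\to0$. Since $P(X_1=x)=0$, bounded convergence applies.

c) Put $c=x(2/a)^{1/2}$. From $t^2\le2(t-x)^2+2x^2$ we get $h_a(t)\le 2/a+\min\{1,c^2/(t-x)^2\}$. The last term has integral $4c$ over the real line, and $dF(t)\le B\,dt$. ■

The first consequence is Carriere's Theorem 1. It does not require $F$ to be determined by its moments.

**Theorem 2.** Suppose that $\alpha$, which may be random, tends to infinity almost surely as $n\to\infty$.

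a) $\tilde m_k=\hat m_k\prod_{j=0}^{k-1}(1+j/\alpha)$, and $\tilde m_k\xrightarrow{a.s.}m_k$ if $m_k<\infty$.

b) $\int g\,d\tilde F\xrightarrow{a.s.}\int g\,dF$ for every bounded continuous $g$ on $(0,\infty)$.

c) $\sup_{x>0}|\tilde F(x)-F(x)|\xrightarrow{a.s.}0$.

d) $E|\tilde F(x)-F(x)|^r\to0$ and $E(\tilde F(x)^r)\to F(x)^r$ for all $x,r>0$.

*Proof:* The $k$th moment of $W$ is $\prod_{j=0}^{k-1}(1+j/\alpha)$. This and the strong law give a).

By Lemma 1 a) and the strong law, $\limsup|\Delta|\le\epsilon(a)$ almost surely for each $a=1,2,\ldots$ Lemma 1 b) then gives $\Delta\xrightarrow{a.s.}0$. So, with probability one, $\tilde F(x)\to F(x)$ at every rational $x>0$.

The rest is Pólya's argument. Given $\eta>0$, choose finitely many rationals that cut $(0,\infty)$ into intervals of $F$-probability less than $\eta$. By monotonicity, $\sup|\tilde F-F|$ is at most $\eta$ plus the largest error at these points. This proves c). Part b) is the weak convergence implied by c), and d) follows by bounded convergence. ■

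The lemma also contains the order results. If $F$ is Lipschitz and $\alpha\to\infty$ is nonrandom, then the bias $E(D_1)$ is at most $\epsilon(\alpha)=O(\alpha^{-1/2})$ in absolute value. The variance is at most $1/n$, so the mean-squared error is $O(n^{-1})+O(\alpha^{-1})$.

We come now to the central limit theorem.

**Theorem 3.** Suppose $0<F(x)<1$, put $\sigma^2=F(x)(1-F(x))$, and let $n\to\infty$.

a) If $\alpha$ is nonrandom and $\alpha\to\infty$, then

$$\big(\tilde F(x)-E\tilde F(x)\big)\big/\big(\operatorname{Var}\tilde F(x)\big)^{1/2}\xrightarrow{d}N(0,1).$$

b) If $F$ is Lipschitz and $\alpha$, which may be random, satisfies $\alpha/n\to\infty$ in probability, then

$$n^{1/2}\big(\tilde F(x)-F(x)\big)\xrightarrow{d}N(0,\sigma^2).$$

The condition on $\alpha$ in b) holds in particular if $1/\alpha=O(n^{-1-\delta})$ almost surely for some $\delta>0$.

*Proof:* Let $Z_n=n^{1/2}(\hat F(x)-F(x))$. Since $n\hat F(x)$ is binomial, $E(Z_n^2)=\sigma^2$, and $Z_n\xrightarrow{d}N(0,\sigma^2)$ by the de Moivre–Laplace theorem.

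a) Let $Y_n=n^{1/2}(\tilde F(x)-E\tilde F(x))$. The $D_i$ are independent and identically distributed with $|D_i|\le1$, so

$$E(Y_n-Z_n)^2=\operatorname{Var}(D_1)\le E|D_1|\le\epsilon(\alpha)\to0. \tag{2.4}$$

Hence $Y_n\xrightarrow{d}N(0,\sigma^2)$, and $(EY_n^2)^{1/2}\to\sigma$ by the triangle inequality in $L^2$. Dividing gives a).

b) The variable in question is $Z_n+n^{1/2}\Delta$. For any $M,\eta>0$, Lemma 1 a) and Markov's inequality give

$$P\big(n^{1/2}|\Delta|>\eta\big)\le P(\alpha<Mn)+n^{1/2}\epsilon(Mn)/\eta.$$

By Lemma 1 c), the upper limit of the right side is at most $4Bx(2/M)^{1/2}/\eta$. Since $M$ is arbitrary, $n^{1/2}\Delta\to0$ in probability. ■

Note that the Lipschitz condition of the original theorem was not needed in a). Note also that the only facts used about the gamma distribution were its mean and variance.

## 3. THE MOMENT–TYPE ESTIMATOR

Carriere (1993) justified this estimator with results on moment matrices, chiefly those of Lindsay (1989). Lindsay, Pilla and Basak (2000) developed a closely related gamma mixture approximation. We will replace the cited results with one diagonalization. The idea comes from the eigenvalue construction of Gauss quadrature in Golub and Welsch (1969) and from the matrix pencil method of Hua and Sarkar (1990). The limiting argument at the end is that of Fréchet and Shohat (1931), written out in full.

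Let $\rho\le n$. We assume that the observations are positive and distinct, as they are with probability one. Put $r_0=1$ and

$$r_k=\frac{\hat m_k}{\alpha(\alpha+1)\cdots(\alpha+k-1)},\qquad R=\{r_{i+j}\}_{i,j=0}^{\rho-1},\qquad S=\{r_{i+j+1}\}_{i,j=0}^{\rho-1}. \tag{3.1}$$

Call $\alpha$ *admissible* if $R$ and $S$ are positive definite. By Sylvester's criterion, this is Carriere's requirement that their leading principal minors be positive. The estimator is (1.1), where the $\beta_j$ are the roots of

$$P(t)=\det\begin{bmatrix}r_0&\cdots&r_{\rho-1}&1\\ r_1&\cdots&r_\rho&t\\ \vdots&&\vdots&\vdots\\ r_\rho&\cdots&r_{2\rho-1}&t^\rho\end{bmatrix} \tag{3.2}$$

and the $\pi_j$ solve

$$\sum_{j=1}^\rho\pi_j\beta_j^k=r_k \tag{3.3}$$

for $k=0,\ldots,\rho-1$. The next lemma shows that this defines a distribution function.

**Lemma 4.** a) For a given sample, all sufficiently large $\alpha$ are admissible.

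b) If $\alpha$ is admissible, then $P(t)$ has $\rho$ distinct positive roots, the $\pi_j$ are positive with sum 1, and (3.3) holds for $k=0,\ldots,2\rho-1$.

*Proof:* a) The matrices $\{\alpha^{i+j}r_{i+j}\}$ and $\{\alpha^{i+j+1}r_{i+j+1}\}$ are congruent to $R$ and $S$. As $\alpha\to\infty$ they converge to $\{\hat m_{i+j}\}$ and $\{\hat m_{i+j+1}\}$. The quadratic forms of these limits are $n^{-1}\sum q(X_i)^2$ and $n^{-1}\sum X_i\,q(X_i)^2$, where $q$ is a polynomial of degree less than $\rho$. Both are positive for $q\ne0$ because $\rho\le n$. The result follows since positive definiteness is an open condition.

b) By the spectral theorem, $R^{-1/2}SR^{-1/2}=Q\Lambda Q^T$, where $Q$ is orthogonal and $\Lambda$ is diagonal with positive entries $\lambda_1,\ldots,\lambda_\rho$. The invertible matrix $V=R^{1/2}Q$ then satisfies

$$R=VV^T,\qquad S=V\Lambda V^T. \tag{3.4}$$

Let $v_0,\ldots,v_{\rho-1}$ be the rows of $V$, and write $v_0=(c_1,\ldots,c_\rho)$. For $i<\rho-1$, row $i+1$ of $R$ equals row $i$ of $S$. Cancelling $V^T$ gives $v_{i+1}=v_i\Lambda$, and so $V$ has entries $c_j\lambda_j^i$. Since $V$ is invertible, the $c_j$ are nonzero and the $\lambda_j$ are distinct. The entries of (3.4) now read

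$$r_k=\sum_{j=1}^\rho c_j^2\lambda_j^k,\qquad k=0,\ldots,2\rho-1.$$

It remains to identify the parameters. When $t$ is one of the $\lambda_j$, all $\rho+1$ columns in (3.2) lie in the span of the $\rho$ vectors $(1,\lambda_l,\ldots,\lambda_l^\rho)^T$, so $P(t)=0$. The coefficient of $t^\rho$ is $\det R>0$, so these are all the roots, and we may label them so that $\beta_j=\lambda_j$. The Vandermonde system defining the $\pi_j$ has a unique solution, so $\pi_j=c_j^2>0$. Their sum is $r_0=1$. ■

We can now prove Carriere's Theorem 7.

**Theorem 5.** Suppose that all the $m_k$ are finite and that $F$ is the only distribution on $[0,\infty)$ with these moments. Let $\rho\le n$, let $\rho\to\infty$ as $n\to\infty$, and let $\alpha$ be admissible. Then $\tilde m_k=\hat m_k$ for $k\le2\rho-1$, and $\tilde m_k\xrightarrow{a.s.}m_k$ for every $k$. Conclusions b), c) and d) of Theorem 2 also hold for this estimator.

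*Proof:* For $1\le k\le2\rho-1$, Lemma 4 gives $\tilde m_k=\alpha(\alpha+1)\cdots(\alpha+k-1)\sum_j\pi_j\beta_j^k=\hat m_k$. By the strong law, almost surely $\tilde m_k\to m_k$ for all $k$. Fix an outcome for which this holds.

The means $\tilde m_1$ are bounded, so by Helly's selection theorem every subsequence of the estimators has a further subsequence converging weakly to a distribution $F^*$ on $[0,\infty)$. For $M>0$, integrate the inequality $0\le t^k-\min(t,M)^k\le t^{k+1}/M$ against $\tilde F$ and pass to the limit. This gives

$$0\le m_k-\int\min(t,M)^k\,dF^*(t)\le m_{k+1}/M.$$

Letting $M\to\infty$ shows that $F^*$ has the moments $m_k$, so $F^*=F$. Therefore $\tilde F(x)\to F(x)$ for all $x$, and the last paragraph of the proof of Theorem 2 applies. ■

## 4. THE SMOOTHING PARAMETER

This section explains the conditions on $\alpha$ in Theorem 3. None of the earlier proofs depends on it. We write $\tilde F_a$ for the estimator (2.1) with smoothing parameter $a$, and $W_a$ for a gamma variable with mean 1 and variance $1/a$.

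Let $F$ have density $1/2$ on $(0,1)\cup(2,3)$, and take $x=1$. This distribution is Lipschitz and is determined by its moments. Since $P(W_a<1/2)\le4/a$, the bias of $\tilde F_a(1)$ is

$$b(a)=E\,F(1/W_a)-\tfrac12=-\tfrac12E(1-1/W_a)^++O(1/a).$$

As $a\to\infty$, the variable $a^{1/2}(1-1/W_a)^+$ converges in distribution to the positive part of a standard normal variable. Its second moment is at most 1, because $(1-1/w)^+\le|w-1|$. So its mean converges, and

$$a^{1/2}b(a)\to-\kappa,\qquad \kappa=(8\pi)^{-1/2}. \tag{4.1}$$

By (2.4) and (4.1), for this $F$ and nonrandom $\alpha\to\infty$, the conclusion of Theorem 3 b) holds if and only if $\alpha/n\to\infty$. Our growth condition is therefore sharp. In particular, $\alpha=n$ satisfies the printed condition $\alpha=O(n^{1+\delta})$ but gives the limit $N(-\kappa,1/4)$.

Next, let $\alpha=n^{1/2}$ if $X_1\le1$ and $\alpha=n$ otherwise. Since $\operatorname{Var}\tilde F_a(1)\le1/n$ for nonrandom $a$, (4.1) shows that $n^{1/4}(\tilde F(1)-\frac12)\to-\kappa I(X_1\le1)$ in $L^2$. The standardized estimator then converges to $1-2I(X_1\le1)$, which is not normal. So Theorem 3 a) does not extend to every random $\alpha\to\infty$.

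It does extend to Carriere's rule

$$\alpha=z^{-1}n^{1/2}\big(\hat m_4/\hat m_2^2-1\big)^{-1/2}, \tag{4.2}$$

where $z>0$ is fixed and $n\ge2$.

**Theorem 6.** Let $F$ be any continuous distribution function with $F(0)=0$, $0<F(x)<1$ and $m_{16}<\infty$. Then the conclusion of Theorem 3 a) holds with $\alpha$ given by (4.2).

*Proof:* Let $a$ be the nonrandom number obtained from (4.2) by using $m_2,m_4$ in place of $\hat m_2,\hat m_4$. Here $m_4>m_2^2$ because $F$ is continuous. It is enough to show that

$$nE\big(\tilde F_\alpha(x)-\tilde F_a(x)\big)^2\to0, \tag{4.3}$$

for then the convergence $E(Y_n-Z_n)^2\to0$ in (2.4) passes from $\tilde F_a$ to $\tilde F_\alpha$.

We use the Cramér–Rao argument. The density of $W_s$ is $w^{-1}\exp\{s(\log w-w)-K(s)\}$ with $K(s)=\log\Gamma(s)-s\log s$. This is an exponential family, so $T=\log W_s-W_s$ has variance

$$K''(s)=\sum_{j\ge0}(s+j)^{-2}-s^{-1}\le s^{-2}.$$

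Moreover, $p(s)=P(W_s\le x/t)$ has derivative $\operatorname{Cov}\big(I(W_s\le x/t),T\big)$. Lemma 1 a) gives $p(1-p)\le h_s(t)$, and hence $|p'(s)|\le h_s(t)^{1/2}/s$.

Put $u=\min(\alpha,a)$. Integrating between $a$ and $\alpha$, averaging over $t=X_1,\ldots,X_n$ and using Jensen's inequality, we get $|\tilde F_\alpha(x)-\tilde F_a(x)|\le|\log(\alpha/a)|\,H_u^{1/2}$. By Lemma 1 a) the same difference is at most $2H_u\le2H_u^{1/2}$. Thus

$$|\tilde F_\alpha(x)-\tilde F_a(x)|\le L\,H_u^{1/2},\qquad L=\min\{2,|\log(\alpha/a)|\}.$$

Now $\log(\alpha/a)$ is a fixed function of $(\hat m_2,\hat m_4)$ that vanishes at $(m_2,m_4)$ and is smooth near that point. Since $L$ is bounded, $L\le C(|\hat m_2-m_2|+|\hat m_4-m_4|)$ for some constant $C$. As $m_{16}<\infty$, this gives $E(L^4)=O(n^{-2})$.

Finally, $u\xrightarrow{a.s.}\infty$ and $E(H_u^2)\le P(u<M)+\epsilon(M)$ for every $M>0$, so $E(H_u^2)\to0$. By the Cauchy–Schwarz inequality, the left side of (4.3) is at most $n(EL^4)^{1/2}(EH_u^2)^{1/2}$, which tends to zero. ■
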